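# Truthful Approximation Schemes for Auctions with Budget Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction with budget constraints, a bidder values a bundle at the sum of her bids for its items, capped by her budget. For a constant number of bidders, Andelman and Mansour gave an FPTAS for welfare maximization that ignores incentives. We determine which of the three standard notions of truthfulness allow an approximation scheme. Fix any number $n\ge2$ of bidders, whose bids and budgets are private and written in binary. There is a truthful-in-expectation FPTAS. There is a universally truthful PTAS, but no universally truthful FPTAS unless NP = RP. There is no deterministic truthful PTAS unless NP ⊆ P/poly. Randomized running times are measured in expectation. The lower bounds hold for all mechanisms of the given kind, whereas earlier ones for these auctions covered only maximal-in-range mechanisms. Their main tool is a local form of Roberts' theorem that tolerates failure on a small fraction of the inputs.

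## 1 Introduction

A seller of many items must find a good allocation quickly, and must give the bidders a reason to report their valuations. VCG payments achieve the second goal if the allocation is exactly optimal. With an approximate allocation they generally fail. A basic question is therefore how much approximation quality truthfulness costs.

Auctions with budget constraints, also called budget-additive or capped-additive auctions, are a natural place to ask it. They were introduced by Lehmann, Lehmann and Nisan [19]. Andelman and Mansour [1] showed that optimal allocation is NP-hard for two identical bidders. They gave an FPTAS for a constant number of bidders and an $\frac{e}{e-1}$-approximation in general, and they left incentives open. The general ratio was later improved to $4/3$ [6, 23] and slightly beyond [16].

Much less is known about truthful mechanisms for $n$ such bidders and $k$ items. Selling all items as one bundle gives ratio $n$, and randomized mechanisms achieve ratios that grow slowly with $k$ [8, 2]. A maximal-in-range mechanism optimizes exactly over a fixed set of allocations. Buchfuhrer et al. [5] proved that for constant $n$ no such polynomial-time mechanism beats ratio $n$ unless NP ⊆ P/poly. The same holds for distributions over such mechanisms [12]. Dobzinski and Vondrák [11] obtained lower bounds against all truthful mechanisms for specially constructed submodular valuations, and asked for such bounds for budget-additive ones. Daniely, Schapira and Shahaf [7] also list this case as open. To our knowledge, no separation between truthful mechanisms and algorithms was known for it.

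We prove such separations and find which approximation schemes exist. The following holds for every fixed $n\ge 2$, with randomized running times measured in expectation.

| Truthfulness | Possible | Impossible |
|---|---|---|
| In expectation | FPTAS (Theorem 3) | |
| Universal | PTAS (Theorem 4) | FPTAS, unless NP = RP (Theorem 1) |
| Deterministic | | PTAS, unless NP ⊆ P/poly (Theorem 2) |

Thus, if NP ⊄ P/poly, the three notions have three different powers, already for two bidders.

Our main results are the lower bounds. One known route to such bounds is to show, following Roberts [21], that a mechanism maximizes an affine function of the valuations. In auctions this has required extra assumptions, such as allocating all items [18] or scale invariance [10]. Dobzinski and Dughmi [9] followed this route for universally truthful mechanisms, in a restricted variant of multi-unit auctions. Another route is to show that a bidder's menu is hard to optimize over [11]. Here a large menu does not suffice, since a budget-additive bidder can optimize over item prices of low precision.

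We add three heavy items to the auction. A good mechanism must give one of them to the first bidder and two to the second, so the bidders' choices among the three ways of doing this must agree exactly. This forces affine thresholds, even if the mechanism fails on a small fraction of the valuations. The thresholds at neighboring scales of the heavy bids must then coincide. Hence the error in the prices of the other items does not grow with the scale. At an exponentially large scale these prices are precise enough to solve PARTITION.

Our mechanisms adapt known ideas. We use weighted allocations [9] and random perturbations [3, 13]. We also use Vöcking's consensus with drop-outs [25], which builds on [14].

The constant in our deterministic lower bound is small, and we have not optimized it. We do not determine the best deterministic ratio, which may lie anywhere between this constant and $n$.

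Section 2 gives the definitions, Section 3 proves the lower bounds, and Section 4 presents the approximation schemes.

## 2 Model and Notations

There are $n$ bidders and $k$ items. Bidder $i$ has private bids $b_{ij}\ge0$ and a private budget $d_i\ge 0$, all rational and written in binary. Her valuation is $v_i(A)=\min(d_i,\sum_{j\in A}b_{ij})$, and $V_i$ denotes her value for all the items. Her utility is her value minus her payment. Items may remain unsold.

The *welfare* of an allocation is $\sum_i v_i(A_i)$, and its maximum is OPT. This is the objective of [1], where bidders pay their reported values.

A mechanism outputs an allocation and rational payments. A deterministic mechanism is *truthful* if reporting her true valuation always maximizes each bidder's utility. A randomized mechanism is *universally truthful* if it is truthful for almost every fixing of its coins. It is *truthful in expectation* if true reports maximize expected utility.

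A mechanism is *$(1-\epsilon)$-approximate* if its expected welfare is at least $(1-\epsilon)\mathrm{OPT}$ on every input. A PTAS provides such a mechanism for every $\epsilon>0$, with expected running time polynomial in the input length. In an FPTAS the time is also polynomial in $1/\epsilon$.

In a deterministic truthful mechanism, the price that a bidder pays for a bundle depends only on the other reports. Those reports thus *offer* her a *menu* $p$ of prices, with price $\infty$ for bundles she never receives. She receives a *demanded* bundle, one that maximizes $v_i(A)-p(A)$. In the lower bounds we shift every menu so that its lowest price is $0$. We let $u_i$ be the resulting maximal utility.

For a nonnegative vector $\beta$ we write $\beta(S)=\sum_{j\in S}\beta_j$, and $|\beta|$ for the sum of all its entries. The indicator vector of $S$ is $1_S$. We write $a=b\pm c$ for $|a-b|\le c$.

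## 3 Lower Bounds

**Theorem 1.** *For every fixed $n\geq2$, there is no universally truthful FPTAS for auctions with budget constraints, even in expected running time, unless NP = RP.*

**Theorem 2.** *There is a constant $\epsilon_0>0$ such that for every $n\ge2$, no deterministic truthful polynomial-time mechanism for auctions with budget constraints is $(1-\epsilon_0)$-approximate, unless NP ⊆ P/poly.*

It suffices to treat two bidders, since the others can bid zero. Throughout this section, $\mathcal M$ is a universally truthful $(1-\epsilon)$-approximate mechanism for two bidders, possibly deterministic. Menus refer to a fixing of its coins. Constants in $O(\cdot)$ are absolute.

### 3.1 Three Heavy Items

We first show that utilities are close to those of VCG.

**Lemma 1.** *For every profile, $\mathbb E\,|u_1-(\mathrm{OPT}-V_2)|\le3\sqrt\epsilon\,\mathrm{OPT}$. The same holds with the bidders exchanged.*

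*Proof.* Let $h=1/\lceil\epsilon^{-1/2}\rceil$. At the profile $(sv_1,v_2)$, let $U(s)$ be the utility of bidder 1, $G(s)$ the optimal welfare, and $\eta_s$ the welfare lost by $\mathcal M$. Let $a_s$ be the value under $v_1$ of her bundle. Then
$$U(s')\ge U(s)+(s'-s)a_s,\qquad G(s')\ge G(s)-\eta_s+(s'-s)a_s .$$
For $s\geq h$ these give
$$U(s+h)-U(s)\ge G(s)-G(s-h)-\eta_s,\qquad U(s)-U(s-h)\le G(s+h)-G(s)+\eta_s .$$
Sum over the multiples of $h$. We have $U(h)\ge U(0)=0$ and $G(0)=V_2$, and $G$ is nondecreasing and $V_1$-Lipschitz. Hence
$$U(1)=G(1)-V_2\pm\Big(hV_1+\sum_{s=h,2h,\dots,1}\eta_s\Big).$$
Finally, $\mathbb E\,\eta_s\le\epsilon\,\mathrm{OPT}$ for each $s\le 1$. □

Our auctions have three *heavy* items $h_0,h_1,h_2$ and $m$ *light* items. For $x=(x_1,x_2)$ with $0<x_1<x_2$, put $x_0=0$, $x_3=x_2-x_1$ and $H(x)=10x_2$. We use these subscripts for all points of the plane. For nonnegative rational vectors $\beta,\gamma$ on the light items, define:

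- $v_1[x,\beta]$ bids $H(x)-x_o$ for $h_o$ and $\beta_j$ for light item $j$. Its budget is $H(x)$.
- $v_2[y,\gamma]$ bids $H(y)-y_o$ for $h_o$ and $\gamma_j$ for light item $j$. Its budget is $2H(y)-y_1$.

For $o\in\{0,1,2\}$, a bundle of bidder 1 has *class $o$* if its only heavy item is $h_o$. A bundle of bidder 2 has class $o$ if its heavy items are exactly the other two. An allocation has class $o$ if both its bundles do.

Suppose that $|\beta|\le x_1$ and $|\gamma|\le y_3$. The heavy items exhaust the budget of bidder 1 in class 0, and that of bidder 2 in class 2. In the other classes the valuations are additive. So the best utilities in class $o$ are
$$H(x)-x_o+W_o(\beta)\qquad\text{and}\qquad 2H(y)-y_1-y_2+y_o+W'_o(\gamma).$$
Here $W_o(\beta)$ is the maximum, over bidder 1's bundles of class $o$, of the $\beta$-value of the light items minus the price. The function $W'_o(\gamma)$ is defined likewise for bidder 2. In $W_0$ and $W'_2$ the light value is omitted. Note that $W_o$ depends on $v_2$ but not on $x$, and $W'_o$ depends on $v_1$ but not on $y$.

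**Observation 1.** *Let $o\ne0$ and $W_o(c1_S)\ge W_o(0)+c|S|-r$, where $r<c$. Then the maximizing bundle contains $S$, and its price exceeds the lowest price in class $o$ by at most $r$. The same holds for $W'_o$ with $o\neq 2$.*

The largest welfare in class $o$ is $H(x)+2H(y)-y_1-y_2+y_o-x_o+\ell_o$, where
$$\ell_0=|\gamma|,\qquad \ell_1=\sum_j\max(\beta_j,\gamma_j),\qquad \ell_2=|\beta| .$$

Fix $\theta\le10^{-5}$, and lists $\mathcal B,\mathcal G$ of light vectors that both contain $0$. Consider rational points of the cone $\{y: y_2/4<y_1<3y_2/4\}$. We call $v_2[y,\gamma]$ *good* if the menu it offers satisfies
$$W_o(\beta)=y_o-y_2+\ell_o\pm\theta y_2 \tag{1}$$
for all $o$ and all $\beta\in\mathcal B$ with $|\beta|,|\gamma|<y_2/1000$. We call $v_1[x,\beta]$ *good* if the menu it offers satisfies
$$W'_o(\gamma)=\ell_o-x_o\pm\theta x_2 \tag{2}$$
for all $o$ and all $\gamma\in\mathcal G$ with $|\beta|,|\gamma|<x_2/1000$.

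**Lemma 2.** *Each of these valuations is good with probability at least $1-\delta$, where $\delta=O((|\mathcal B|+|\mathcal G|)\sqrt\epsilon/\theta)$. If $\mathcal M$ is deterministic and $\epsilon/\theta^2$ is a small enough constant, all of them are good, even when the lists contain all rational vectors.*

*Proof.* Fix $y,\gamma,\beta$ and $o$. Let $x=y+\frac{y_2}{20}e$, where $e$ is $(1,1)$, $(-1,0)$ or $(0,-1)$ for $o=0,1,2$ respectively. Consider the profile $(v_1[x,\beta],v_2[y,\gamma])$, for which $\mathrm{OPT}=O(y_2)$.

An allocation of another class loses at least $y_2/25$. An allocation with no class gives bidder 1 no heavy item, or gives bidder 2 at most one, and so it loses at least $y_2$. Thus the outcome has class $o$ with probability $1-O(\epsilon)$. In that case $u_1=H(x)-x_o+W_o(\beta)$, while
$$\mathrm{OPT}-V_2=H(x)-x_o+y_o-y_2+\ell_o.$$
Lemma 1 and Markov's inequality give (1). For (2), argue in the same way with $y=x-\frac{x_2}{20}e$. For a deterministic mechanism these estimates hold with certainty. □

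We extend goodness to real points of the cone, keeping the light vector fixed. A real point is *good* if it is a limit of good rational points. It offers a fixed limit of their menus, taken along a subsequence, with prices in $[0,\infty]$. Good rational points keep their own menus. The following facts result.

- Estimates (1) and (2) still hold, and the good points form a closed subset of the cone.
- By Fatou's lemma, each real point is good with probability at least $1-\delta$.
- Suppose that each of two valuations is good or is an actual rational report. Then there are disjoint bundles that they demand from each other's menus. To see this, pass to a subsequence on which the allocation of $\mathcal M$ is constant.

The *scales* are the numbers $\sigma=(1+10^{-4})^i$ with $i\ge0$. Let $Q_\sigma$ and $R_\sigma$ be the closed axis-parallel squares centered at $(50\sigma,100\sigma)$, with half-widths $12\sigma$ and $\sigma/10$. Both lie in the cone. A scale is *admissible* for $(\beta,\gamma)$ if $|\beta|,|\gamma|\le\sigma/100$.

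Fix $\beta\in\mathcal B$, $\gamma\in\mathcal G$ and an admissible scale. For good $x,y\in Q_\sigma$, define the *thresholds*
$$f_o(y;\beta,\gamma)=W_o(\beta)-W_0,\qquad g_o(x;\beta,\gamma)=W'_0(\gamma)-W'_o(\gamma).$$
By (1) and (2), $f_o=y_o\pm\sigma/25$ and $g_o=x_o\pm\sigma/25$.

By (1), bidder 1's utility in class 0 exceeds $|\beta|$, so every bundle she demands contains a heavy item. By (2), bidder 2's utility in class 2 exceeds $H(y)+|\gamma|$, so every bundle she demands contains two. Disjoint demanded bundles therefore have a common class. Hence
$$\text{some } o\in\{0,1,2\}\text{ maximizes both } f_o(y)-x_o \text{ and } y_o-g_o(x). \tag{3}$$

### 3.2 Affine Thresholds on Most Inputs

The next lemma is the robust form of Roberts' theorem. Its conclusion is exact although its hypothesis allows exceptions. The proof uses self-correction in the style of [4], and the stability of additive functions [15].

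**Lemma 3.** *Let $X,Y$ be closed subsets of $[-12,12]^2$, each missing area at most $\delta$, where $\delta$ is below a small absolute constant. Let $f:Y\to\mathbb R^2$ and $g:X\to\mathbb R^2$ be within $1/25$ of the identity in each coordinate. Suppose that (3) holds for all $x\in X$ and $y\in Y$.*

*Then there are $\lambda\in[\frac12,2]$ and $\kappa\in\mathbb R^2$ such that $f(y)=\lambda y+\kappa$ and $g(x)=(x-\kappa)/\lambda$ on $[-\frac1{10},\frac1{10}]^2$, outside a set of area $O(\delta)$. If $\delta=0$ there are no exceptions.*

*Proof.* The indices $e=1,2,3$ correspond to the pairs of classes $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$.

*Monotonicity.* Call $u\in[-3,3]$ *$e$-usable* if some $x\in X$ has $x_e=u$ and satisfies $x_2\in[5,6]$, $x_1\in[5,6]$ or $x_1\in[-6,-5]$, for $e=1,2,3$ respectively. At such an $x$, the class outside the pair does not maximize $f_o(y)-x_o$ for any $y\in Y\cap[-2,2]^2$. The usable numbers form a closed set. Its complement in $[-3,3]$ consists of intervals, called *gaps*, of total length at most $\delta$.

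For $y,y'\in Y\cap[-2,2]^2$ we have:
$$\text{if } y_e<y'_e, \text{ then no $e$-usable } u \text{ satisfies } f_e(y')<u<f_e(y). \tag{4}$$
Otherwise (3), applied at the corresponding $x$, would give $y_e\ge g_e(x)\ge y'_e$.

For $|t|\le1$ define
$$\varphi_e(t)=\inf\{f_e(y'):y'\in Y\cap[-2,2]^2,\ y'_e>t\},\qquad r_e(t)=\inf\{u>\varphi_e(t):u\text{ is $e$-usable}\}-\varphi_e(t).$$
Then $\varphi_e$ is nondecreasing, $\varphi_e(t)=t\pm\frac1{10}$, and $r_e(t)\le\delta$.

Let $D$ be the hexagon $|y_1|,|y_2|,|y_3|\le1$. Suppose that $y\in Y\cap D$ and that $y_e\in(-1,1)$ is a continuity point of $\varphi_e$. The definition of $\varphi_e$ and (4) then give
$$0\le f_e(y)-\varphi_e(y_e)\le r_e(y_e). \tag{5}$$

Measure length along a line $y_e=t$ by either of the other two coordinates. Call $t$ *$e$-poor* if $|t|=1$, if $\varphi_e$ is discontinuous at $t$, or if this line meets $D\setminus Y$ in length more than $\frac1{100}$. The $e$-poor numbers have measure at most $100\delta$.

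Let $N_e(\eta)$ consist of the $t\in[-1,1]$ that are $e$-poor or have $r_e(t)>\eta$. Let $q(\eta)$ be the total measure of the three sets $N_e(\eta)$. Call $y\in Y\cap D$ *$\eta$-proper* if $y_e\notin N_e(\eta)$ for all $e$. Since $f_3=f_2-f_1$, every such point satisfies
$$\varphi_2(y_2)-\varphi_1(y_1)-\varphi_3(y_3)=\pm2\eta. \tag{6}$$

*Approximate linearity.* We claim that there are absolute constants $q_0>0$ and $C$ with the following property. If $\delta,q(\eta)\le q_0$, then for some $\lambda\in[0.6,1.4]$ and $\kappa\in\mathbb R^2$,
$$\varphi_e(t)=\lambda t+\kappa_e\pm C\eta\qquad\text{for all } e \text{ and all } t\in[-1,1]\setminus N_e(\eta). \tag{7}$$

The improper points of $D$ have area at most $3q_0$. Let $J=[-\frac12,\frac12]$ and $h\in[0,\frac12]$, and write $\Delta_h\varphi(t)=\varphi(t+h)-\varphi(t)$. Applying (6) at $y$ and at $y+(h,h)$ gives
$$\Delta_h\varphi_1(y_1)=\Delta_h\varphi_2(y_2)\pm4\eta$$
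for all $y\in J^2$ outside area $6q_0$. Fixing a suitable $y_2$, we obtain a number $\psi(h)=h\pm\frac15$ such that $\Delta_h\varphi_1(t)=\psi(h)\pm4\eta$ for all $t\in J$ outside measure $6q_0$.

If $h+h'\le\frac12$, choose $t\in[-\frac12,0]$ so that this estimate holds for $(t,h)$, for $(t+h,h')$ and for $(t,h+h')$. We get $\psi(h+h')=\psi(h)+\psi(h')\pm12\eta$.

Put $\lambda=2\psi(\frac12)$ and $M=\sup_h|\psi(h)-\lambda h|$. For $h\le\frac14$, comparison with $2h$ gives $|\psi(h)-\lambda h|\le M/2+6\eta$. For $h>\frac14$, comparison with $\frac12-h$ gives the bound $M/2+18\eta$. Hence $M\le36\eta$.

So for each $h$ and for $e=1,2$, we have $\Delta_h\varphi_e(t)=\lambda h\pm44\eta$ on $J$ outside measure $O(q_0)$. By Fubini's theorem we can choose a base point in $[-0.1,0.1]$ and compare the other points with it. This gives $\kappa_1,\kappa_2$ such that, for $e=1,2$, the estimate $\varphi_e(t)=\lambda t+\kappa_e\pm O(\eta)$ holds on $[-0.4,0.4]$ outside measure $O(q_0)$.

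We now extend the estimate. Let $t\notin N_e(\eta)$. Suppose that the line $y_e=t$ has a segment of length $\frac1{10}$ in $D$ along which the estimate is known for the other two coordinates, outside measure $O(q_0)$. Since $t$ is not poor, the segment contains a proper point at which both estimates hold. Then (6) gives the estimate at $t$. Apply this first to $e=3$ and $|t|\le0.7$, next to $e=1,2$ and $|t|\le1$, and finally to $e=3$ and $|t|\le1$. This proves (7).

*Removing the error.* We have $q(\delta)\le300\delta$. Suppose that $q(\eta)\le q_0$, and let $t\in N_e(\eta/2)\setminus N_e(\eta)$. Then $\varphi_e(t)+r_e(t)$ is the right endpoint of a gap longer than $\eta/2$. By (7), $\lambda t+\kappa_e$ is within $(C+1)\eta$ of this endpoint. Thus each such gap accounts for a set of $t$ of measure at most $4(C+1)\eta$.

Let $\eta$ run through $\delta,\delta/2,\delta/4,\dots$. Over all these steps, a gap of length $L$ accounts for measure at most $16(C+1)L$. By induction,
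$$q(\eta)\le300\delta+48(C+1)\delta\le q_0$$
for all these $\eta$. Pass to a limit of the parameters in (7). Outside a set of measure $O(\delta)$ we obtain $r_e(t)=0$ and $\varphi_e(t)=\lambda t+\kappa_e$. By (5), $f(y)=\lambda y+\kappa$ on $D$ outside area $O(\delta)$.

*The map $g$.* For all $t\in J$ outside measure $O(\delta)$, there is a point $y$ with $y_1=t$ and $y_2\in[-\frac12,-\frac14]$ at which $f(y)=\lambda y+\kappa$. Let $x\in X\cap[-\frac1{10},\frac1{10}]^2$. Class 2 does not maximize $f_o(y)-x_o$ for such a $y$. So (3) gives $g_1(x)\le t$ if $\lambda t+\kappa_1>x_1$, and $g_1(x)\ge t$ if $\lambda t+\kappa_1<x_1$.

The number $(x_1-\kappa_1)/\lambda$ lies in the interior of $J$. It is a limit of such $t$ from both sides, except for a set of $x_1$ of measure $O(\delta)$. Outside this set it equals $g_1(x)$. The argument for $g_2$ is symmetric.

If $\delta=0$, all numbers are usable. Then (4) extends the formula for $f$ to the whole interior of $D$, and the argument for $g$ has no exceptions. □

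### 3.3 Comparing Scales

We next show that the error in the light part of a threshold does not grow with the heavy bids.

**Lemma 4.** *Fix the coins and a number $\tau$, and let $\delta'$ be below a small absolute constant. Suppose that for every scale $\sigma\le\tau$ and every listed light vector, the points of $Q_\sigma$ that are not good have area at most $\delta'\sigma^2$.*

*Let $\beta\in\mathcal B$, $\gamma\in\mathcal G$ and $N=1+|\beta|+|\gamma|\le\tau/1000$. There are $\lambda(\beta,\gamma)$ and $\kappa(\beta,\gamma)$ such that, at every admissible scale $\sigma\le\tau$,*
$$f(y;\beta,\gamma)=\lambda(\beta,\gamma)\,y+\kappa(\beta,\gamma),\qquad g(x;\beta,\gamma)=\frac{x-\kappa(\beta,\gamma)}{\lambda(\beta,\gamma)} \tag{8}$$
*on $R_\sigma$ outside area $O(\delta')\sigma^2$. Put $\lambda=\lambda(0,0)$, $\nu=\kappa(0,0)$ and $a(\beta,\gamma)=\kappa(\beta,\gamma)-\nu$. Then*
$$\lambda=1\pm O(\theta),\qquad \lambda(\beta,\gamma)=\lambda\pm O(N/\tau),\qquad a_o(\beta,\gamma)=\ell_o-\ell_0\pm O(\theta N+N^2/\tau). \tag{9}$$
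*If all valuations are good, we may take $\tau=\infty$, and (8) has no exceptions.*

*Proof.* After translating and rescaling, Lemma 3 gives (8) at each admissible scale. The squares $R_\sigma$ of consecutive scales share more than half their area. So the two affine formulas agree on a set of positive area, and they are identical.

At scale 1, estimate (1) gives $f(y;0,0)=y\pm O(\theta)$. Hence $\lambda=1\pm O(\theta)$.

The definition of the thresholds gives
$$|f_1(y;\beta,\gamma)-f_1(y;0,\gamma)|\le|\beta|,\qquad |g_1(x;0,\gamma)-g_1(x;0,0)|\le2|\gamma|.$$
Evaluate each at two nonexceptional points of the largest scale whose first coordinates differ by $\Omega(\tau)$. This gives the second estimate.

At the smallest admissible scale we have $\sigma=O(N)$. There, (1) gives $f_o(y;\beta,\gamma)-f_o(y;0,0)=\ell_o-\ell_0\pm O(\theta N)$. Together with the second estimate this gives the third. □

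### 3.4 The Reduction

An instance of PARTITION, which is NP-complete [17], consists of positive integers $w_j$ with sum $2w_0$. It asks for a subset of weight $w_0$. We place the numbers on a set $E$ of light items and put $w_j=0$ elsewhere.

Let $K=1000$ and $\Lambda=20K|w|$. From now on, $\sigma$ is the smallest scale that is at least $10^4\Lambda|w|$.

**Algorithm Partition by Auction (PA)**

1. Choose a uniformly random integer $x_2^*\in[49.99\sigma,50.01\sigma]$, and put $x_1^*=\Lambda w_0$.
2. Run $\mathcal M$ on $v_1^*=v_1[x^*,\Lambda w]$ and $v_2^*=v_2[(50\sigma,80\sigma),Kw]$.
3. Accept if the set $T'$ of light items given to bidder 2 has $w(T')=w_0$.

All these numbers have polynomial length, and PA never accepts a negative instance. In class 1, the valuation $v_1^*$ reaches its budget exactly when the light items have weight at least $w_0$.

Let $(S,T)$ be a partition of $E$ with $w(S)=w(T)$. Write $W^\gamma_o$ for $W_o$ in the menu offered by $v_2[y,\gamma]$. Call the coins *favorable* if there are $\lambda\in[\frac12,2]$, a number $c$, and a set $P$ containing all but a $10^{-4}$ fraction of $R_\sigma$, such that the following holds for all $y\in P$. The valuations $v_2[y,\gamma]$ are good for $\gamma\in\{0,K1_T,2Kw\}$, and

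- **(F1)** $W_1^\gamma(\Lambda1_S)\ge W_1^\gamma(0)+\Lambda|S|-\Lambda/2$, for $\gamma=K1_T$ and for $\gamma=2Kw$;
- **(F2)** $W_2^0(\Lambda w)-W_1^0(0)=\lambda y_3+c\pm K/10$;
- **(F3)** $W_2^{\gamma}(\Lambda w)-W_1^{\gamma}(\Lambda1_S)+\Lambda|S|\le\lambda y_3+c-\lambda K|T|+K/10$, for $\gamma=K1_T$.

This event does not involve $x_2^*$.

**Lemma 5.** *Let $\epsilon$ be below a small absolute constant. If the coins are favorable with probability at least $0.9$, then PA accepts with probability at least $1/2$.*

*Proof.* At $(v_1^*,v_2^*)$ we have $\mathrm{OPT}=O(\sigma)$, and every allocation not of class 1 loses at least $19\sigma$. By Markov's inequality and Lemma 1, with probability at least $0.9$ the outcome has class 1 and $u_2\ge\mathrm{OPT}-H(x^*)-\sigma$. The bundle of bidder 2 then has price at most $2\sigma$. Assume this event and favorable coins.

*Bidder 1's choices.* Let $y\in P$, and let $\gamma$ be one of the three light vectors. Write $H=H(x^*)$. The utility of $v_1^*$ is $H+W_0^\gamma$ in class 0, and $H-x_2^*+W_2^\gamma(\Lambda w)$ in class 2. Her utility $U$ in class 1 satisfies
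$$H-x_1^*+W_1^\gamma(0)\le U\le H+W_1^\gamma(0). \tag{10}$$
By (1), she prefers class 1 to class 0 and to every bundle without a heavy item.

If $\gamma\ne0$, then (F1) and Observation 1 give a bundle of class 1 that contains $S$ and so reaches her budget. Hence
$$U\ge H+W_1^\gamma(\Lambda1_S)-\Lambda|S|\ge H+W_1^\gamma(0)-\Lambda/2. \tag{11}$$
A bundle of class 1 with weight below $w_0$ has value at most $H-\Lambda$. So for $\gamma\neq0$ she does not demand it.

The menu offered by $v_1^*$ contains a bundle of class 1 at price at most $2\sigma$. So $v_2[y,\gamma]$ demands only bundles with at least two heavy items. Disjoint demanded bundles therefore have a common class, which is 1 or 2. Let $G(\gamma)=W'_1(\gamma)-W'_2$ in the menu offered by $v_1^*$. Common class 1 implies $G(\gamma)\ge y_3$, and common class 2 implies $G(\gamma)\le y_3$.

*Bidder 2 receives enough.* Put $t=(x_2^*-c)/\lambda$. Consider the two strips
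$$0<y_3-(t+K/5)<1,\qquad 0<(t+K|T|-K/5)-y_3<1 .$$
We show that with probability at least $0.9$ both of them meet $P$.

By (1) and (F2), $\lambda y_3+c=y_3\pm\sigma/200$ on $P$. The set $P$ has points with $y_3\le49.9\sigma$ and points with $y_3\ge50.1\sigma$, so the estimate holds between these values. Therefore both strips lie within $\sigma/20$ of $y_3=50\sigma$, and each meets $R_\sigma$ in area at least $\sigma/10$.

As $x_2^*$ ranges over its roughly $\sigma/50$ values, each point lies in at most three strips of each kind. Since $R_\sigma\setminus P$ has area at most $4\cdot10^{-6}\sigma^2$, fewer than $2\%$ of the values produce a strip that misses $P$.

Take $y\in P$ in the first strip, and $\gamma=0$. By (F2) and (10), bidder 1 strictly prefers class 2. So $G(0)\le t+K/5+1$.

Take $y\in P$ in the second strip, and $\gamma=K1_T$. By (F3) and (11), she strictly prefers class 1. So $G(K1_T)\ge t+K|T|-K/5-1$.

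It follows that $W'_1(K1_T)\ge W'_1(0)+K|T|-K/2$. By Observation 1, some bundle of class 1 contains $T$ and costs at most $K/2$ more than the cheapest one. The set $T'$ maximizes $Kw(\cdot)$ minus the price within class 1. Thus $Kw(T')\ge Kw_0-K/2$, and so $w(T')\ge w_0$.

*Bidder 2 does not receive too much.* Take $\gamma=2Kw$ and $y\in P$ with $y_3\le49.9\sigma$. By (1) and (10), bidder 1 strictly prefers class 1. So there are disjoint demanded bundles of class 1, and hers has weight at least $w_0$. The light set $T''$ of bidder 2 therefore has $w(T'')\le w_0$.

Within class 1 of the menu offered by $v_1^*$, the set $T''$ maximizes $2Kw(\cdot)$ minus the price, and $T'$ maximizes $Kw(\cdot)$ minus the price. Adding the two optimality inequalities gives $w(T')\le w(T'')\le w_0$.

The three events that we assumed fail with total probability at most $0.3$. □

### 3.5 Universally Truthful Mechanisms

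*Proof of Theorem 1.* Let $E$ be the set of all $m$ light items. Suppose that the instance has a solution $(S,T)$. For the analysis, take
$$\mathcal B=\{0,K1_S,K1_E,\Lambda1_S\},\qquad\mathcal G=\{0,K1_T,2Kw\}.$$
Let $\theta$ be a small constant divided by $m$, and let $\tau$ be a large constant times $\sigma^2$. There are $L=O(\log|w|)$ scales up to $\tau$. Run the assumed FPTAS with $\epsilon$ equal to a small constant times $(\theta/L)^2$. This value does not depend on $(S,T)$, and $1/\epsilon$ is polynomial in the input length.

By Lemma 2, Fubini's theorem and Markov's inequality, the hypothesis of Lemma 4 holds with probability at least $0.9$, for as small a constant $\delta'$ as we wish. We show that such coins are favorable.

Let $P$ consist of the points $y\in R_\sigma$ that are good for all of $\mathcal G$ and at which the formula for $f$ in (8) holds for all listed pairs. By (9), on $P$ we have
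$$f_o(y;\beta,\gamma)=\lambda y_o+\nu_o+\ell_o-\ell_0\pm r .$$
Here $r=3$ if $\beta\neq\Lambda1_S$ and $\gamma\ne2Kw$, and $r=\Lambda/10$ for the other listed pairs. Also $\lambda K|T|=K|T|\pm1$.

Every $\gamma\in\mathcal G$ has $|\gamma|\le\Lambda/10$. Hence
$$W_1^\gamma(\Lambda1_S)-W_1^\gamma(0)\ge\Lambda|S|-|\gamma|-\Lambda/5,$$
which gives (F1).

Now let $\gamma\in\{0,K1_T\}$. We have
$$W_2^\gamma(K1_E)\ge W_2^\gamma(0)+Km-6,\qquad W_1^\gamma(K1_S)\ge W_1^\gamma(0)+K|S|-6 .$$
By Observation 1, these imply
$$W_2^\gamma(\Lambda w)=W_2^\gamma(0)+\Lambda|w|\pm6,\qquad W_1^\gamma(\Lambda1_S)\ge W_1^\gamma(0)+\Lambda|S|-6 .$$
Moreover, $W_2^\gamma(0)-W_1^\gamma(0)=\lambda y_3+\nu_3-|\gamma|\pm6$. These relations give (F2) and (F3) with $c=\nu_3+\Lambda|w|$.

By Lemma 5, PA accepts positive instances with probability at least $1/2$. Stopping it after four times the bound on its expected running time gives an RP algorithm for PARTITION. □

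### 3.6 Deterministic Mechanisms

When $\epsilon$ is a constant, the mechanism may waste any particular light items. We must therefore find a large set of them that it treats exactly.

Let $\mathcal M$ be deterministic. Let $\theta$ be a small constant, and let $\epsilon_0$ be small enough for Lemmas 2 and 5. All valuations are then good, for all rational light vectors. By Lemma 4, at every admissible scale,
$$f_o(y;\beta,\gamma)=\lambda y_o+\nu_o+a_o(\beta,\gamma),\qquad g_o(x;\beta,\gamma)=\frac{x_o-\nu_o-a_o(\beta,\gamma)}{\lambda}. \tag{12}$$
The numbers $a_o(\beta,\gamma)$ are rational, because the prices are.

Call a function $F$ of a light vector *$\mu$-simple* if on every bounded set it has the form $F(z)=\max_S(\mu z(S)-\pi(S))$, where some $\pi(S)$ may be infinite. Such a function is convex, nondecreasing and $\mu$-Lipschitz in the $\ell_1$ norm. At every point it has a subgradient of the form $\mu1_S$.

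Use (12) at arbitrarily large scales, and recall that $f_o=W_o-W_0$, $g_2=W'_0-W'_2$ and $g_2-g_1=W'_1-W'_2$. We find that:

- $a_1$ and $a_2$ are 1-simple in $\beta$;
- $-a_2$ and $a_1-a_2$ are $\lambda$-simple in $\gamma$.

**Lemma 6.** $a_2(\beta,\gamma)=a_2(\beta,0)+a_2(0,\gamma)$.

*Proof.* Let $A(s,t)$ be $a_2$ as a function of one coordinate $s$ of $\beta$ and one coordinate $t$ of $\gamma$, with the other coordinates fixed. Fix $s_0<s_1$. Since $A$ is 1-simple in $s$,
$$A(s,t)=\max\{A(s_0,t),\ A(s_1,t)-(s_1-s)\}\qquad\text{for } s_0\le s\le s_1 .$$
The functions $A(s_0,\cdot)$ and $A(s_1,\cdot)$ are piecewise linear, and their difference lies in $[0,s_1-s_0]$.

Suppose that this difference is not constant. Then near some rational $t^*>0$ both functions are linear, with different slopes. Choose $s\in[s_0,s_1]$ so that the two terms of the maximum are equal at $t^*$. Then $A(s,\cdot)$ has a strictly convex corner at $t^*$. This is impossible, since $a_2$ is concave in $\gamma$.

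So all mixed differences vanish. As $a_2(0,0)=0$, the lemma follows. □

Define $\Phi(\beta,\gamma)=a_1(\beta,\gamma)-a_2(0,\gamma)$. It is 1-simple in $\beta$. By Lemma 6 it equals $(a_1-a_2)(\beta,\gamma)+a_2(\beta,0)$, so it is also $\lambda$-simple in $\gamma$. We have $\Phi(0,0)=0$. By (9), $\Phi=\ell_1\pm O(\theta)$ when $|\beta|,|\gamma|\le1$.

Call a pair $(S,T)$ of disjoint sets of light items *free* if
$$\Phi(\beta,\gamma)\ge|\beta|+\lambda\gamma(T)-3\qquad\text{for all }\gamma\text{ and all }\beta\text{ supported on }S. \tag{13}$$
A free pair remains free when its sets are replaced by subsets.

**Lemma 7.** *There is a set $E$ of at least $m/20$ light items such that every partition of $E$ into two sets is free.*

*Proof.* Fix a set $I$ of light items, with complement $\bar I$. Put $\beta^0=1_I/m$ and $\gamma^0=1_{\bar I}/m$. Take a subgradient $1_{\tilde S}$ of $\Phi(\cdot,\gamma^0)$ at $\beta^0$, and let $S=\tilde S\cap I$. Then
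$$|S|/m\ge\Phi(\beta^0,\gamma^0)-\Phi(0,\gamma^0)\ge|I|/m-O(\theta).$$

For a positive integer $r$, put $\beta^r=\beta^0+r1_S$. The subgradient and the Lipschitz bound give
$$\Phi(\beta^r,\gamma^0)\ge\Phi(\beta^0,\gamma^0)+r|S|,\qquad\Phi(\beta^r,0)\le\Phi(\beta^0,0)+r|S| .$$
Take a subgradient $\lambda1_{\tilde T}$ of $\Phi(\beta^r,\cdot)$ at $\gamma^0$. Some $\tilde T$ occurs for infinitely many $r$. Fix it, consider only those $r$, and let $T=\tilde T\cap\bar I$. Then
$$\lambda|T|/m\ge\Phi(\beta^r,\gamma^0)-\Phi(\beta^r,0)\ge\Phi(\beta^0,\gamma^0)-\Phi(\beta^0,0)\ge|\bar I|/m-O(\theta).$$
Since $\lambda=1\pm O(\theta)$, we have $|S\cup T|\ge0.9m$ when $\theta$ is small.

For every $\gamma$, the subgradient inequality gives $\Phi(\beta^r,\gamma)\ge r|S|+\lambda\gamma(T)-2$. If $\beta$ is supported on $S$, then $\beta\le\beta^r$ for large $r$. Subtracting $|\beta^r|-|\beta|$ gives (13). So $(S,T)$ is free.

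Each such pair arises from at most $2^{0.1m}$ sets $I$, and there are at most $2^{0.47m}$ possible unions $S\cup T$. Hence one union is shared by at least $2^{0.43m}$ free pairs.

We finish with shattering, as in [20, 5]. The Sauer–Shelah lemma [22] says that a family of more than $\sum_{i<t}\binom mi$ subsets of an $m$-element set has all possible intersections with some set of size $t$. Since $\sum_{i\le m/20}\binom mi\le2^{0.29m}$, the first components of these pairs have all possible intersections with a set $E$ of size at least $m/20$. This set lies in the common union. So every partition of $E$ extends to a free pair. □

*Proof of Theorem 2.* Let $m$ be twenty times the number of integers in the PARTITION instance. Take the set of Lemma 7 as advice, and place the instance on a subset $E$ of it. A solution $(S,T)$ is then free.

We verify that $\mathcal M$ is favorable, with $P=R_\sigma$ and $c=\nu_3+a_2(\Lambda w,0)$. For the vectors $\gamma$ in (F1), equations (12) and (13) give
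$$W_1^\gamma(\Lambda1_S)-W_1^\gamma(0)=\Phi(\Lambda1_S,\gamma)-\Phi(0,\gamma)\ge\Lambda|S|-3-\lambda|\gamma|\ge\Lambda|S|-\Lambda/2 .$$
Condition (F2) holds with no error. By Lemma 6, the left side of (F3) equals
$$\lambda y_3+c-\Phi(\Lambda1_S,K1_T)+\Lambda|S|,$$
and by (13) this is at most $\lambda y_3+c-\lambda K|T|+3$.

By Lemma 5, PARTITION has a randomized polynomial-time algorithm with polynomial advice. Hence NP ⊆ P/poly. □

## 4 Approximation Schemes

In this section $n$ is fixed and $0<\epsilon\le1/2$. We cap each bid at the bidder's budget, which does not change her valuation. An allocation is a vector $z\in\{0,\dots,n\}^k$, where $z_j=0$ means that item $j$ is unsold. Its welfare is $v(z)$, and $v_i(z)$ is the value of bidder $i$. A bidder is *served* if her bundle is nonempty.

### 4.1 Maximizing a Perturbed Objective

Draw independent scores $\xi_{ij}$, for $0\le i\le n$ and all items $j$, with
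$$\Pr[\xi_{ij}=t]=\tfrac1{2k}\big(1-\tfrac1{2k}\big)^t\qquad(t=0,1,\dots).$$
Put $\xi(z)=\sum_j\xi_{z_jj}$ and $Z=\lceil2(n+1)k^2/\epsilon\rceil$. If the sum of all scores exceeds $Z$, both of our mechanisms sell nothing. This event does not depend on the bids and has probability at most $\epsilon$.

The next proof is a variant of the shifting proof of the isolation lemma [24].

**Lemma 8.** *Let $F$ map allocations to $[-\infty,\infty)$. Suppose that $F$ is independent of $\xi$ and is not identically $-\infty$. The expected number of allocations $z$ with $F(z)+\xi(z)>\max(F+\xi)-1$ is at most 2.*

*Proof.* Let $z$ be such an allocation, and add 1 to each of its $k$ scores. Then $z$ gains $k$ and every other allocation gains at most $k-1$, so $z$ becomes the unique maximizer. This map on score tables is injective, and it multiplies probabilities by $(1-\frac1{2k})^k\ge\frac12$. So $z$ is counted with at most twice the probability that it is the unique maximizer. Sum over $z$. □

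Let $\Omega(z)$ be an efficiently computable function of $v(z)$, $\xi(z)$ and the set of served bidders, nondecreasing in $v(z)$. Fix a bidder $i^*$, a unit $\eta>0$, and a bound $B$ on $V_i$ for all $i\ne i^*$.

Let $\tilde\Omega$ be the objective after the bids of all bidders other than $i^*$ are rounded down to multiples of $\eta$. Rounding lowers $v(z)$ by at most $k\eta$. Suppose that $\Omega-\tilde\Omega\le\Delta$. The *cell* of a partial allocation consists of its score, its served bidders, and the rounded sum of bids of each bidder other than $i^*$. The following algorithm extends the dynamic program of [1].

**Algorithm Perturbed Maximization (PM)**

1. For each $j$ and each cell, compute by dynamic programming the largest sum of bids of $i^*$ over the allocations of items $j,\dots,k$ in that cell.
2. Obtain $\max\tilde\Omega$ from the table for $j=1$.
3. List by depth-first search all $z$ with $\tilde\Omega(z)\ge\max\tilde\Omega-\Delta$. To test whether a prefix extends to such a $z$, combine it with each entry of the table for the remaining items.
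4. Among the listed allocations, return the lexicographically first that maximizes $\Omega$.

Every maximizer of $\Omega$ is listed, and every listed allocation is within $2\Delta$ of $\max\Omega$. So PM is exact. There are at most $2^n(Z+1)(kB/\eta+1)^{n-1}$ cells. The time per listed allocation is polynomial in this number and in the input length.

### 4.2 Truthfulness in Expectation

Put $\mu=\epsilon/Z$ and $q(z)=(1+\mu)^{\xi(z)-Z}$. Then $1-\epsilon\le q(z)\le1$.

**Algorithm Weighted Lottery (WL)**

1. Find an allocation $z$ that maximizes $q(z)v(z)$.
2. With probability $1-q(z)$, sell nothing and charge nothing.
3. Otherwise allocate $z$, and charge each bidder $i$ the amount
$$\frac1{q(z)}\max_{z'}q(z')\sum_{l\ne i}v_l(z')-\sum_{l\ne i}v_l(z).$$

**Theorem 3.** *For every fixed $n$, Algorithm WL gives a truthful-in-expectation FPTAS for auctions with budget constraints.*

*Proof.* For fixed scores, WL is the VCG mechanism over a fixed set of lotteries. So it is truthful in expectation. Its expected welfare is at least $(1-\epsilon)^2\mathrm{OPT}$.

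Each of the $n+1$ maximizations has the form $\Omega(z)=v(z)(1+\mu)^{\xi(z)}$, possibly with one valuation replaced by zero. Let $V$ be the largest $V_i$ in that maximization. If $V=0$, it is trivial. Otherwise run PM with $B=V$, $\eta=\mu V/(13k)$ and $\Delta=3k\eta$.

Since $\max\Omega\ge V$, every listed allocation has $\Omega(z)>\max\Omega/(1+\mu)$. By Lemma 8 with $F=\log_{1+\mu}v$, at most two allocations are listed in expectation. The number of cells is polynomial in $k$ and $1/\epsilon$. □

### 4.3 Universal Truthfulness

Without lotteries the perturbation has to be additive, so its size has to match the size of the bids. As in [25], we let the other bidders determine this size for each bidder.

Put $\rho=\lceil(n+1)/\epsilon\rceil$ and $D=\lceil1/\epsilon\rceil$. Choose $u\in\{0,\dots,D-1\}$ uniformly at random. The *levels* are the numbers $\rho^{u+Dt}$ with $t\in\mathbb Z$. For a level $L$, let $z^L$ be the lexicographically first maximizer of
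$$\Omega_L(z)=v(z)-\frac L\rho\cdot\#\{\text{served bidders}\}+\frac{L}{2\rho Z}\,\xi(z).$$

**Algorithm Level Consensus (LC)**

For each bidder $i$, let $B=\max_{l\ne i}V_l$.

1. If $B=0$, give her all the items for free if $V_i>0$, and nothing otherwise.
2. If $B>0$, let $L$ be the largest level that is at most $B$. If $B\ge\rho^DL/(2\rho)$, she is *dropped*. She then receives nothing and pays nothing.
3. Otherwise give her her bundle in $z^L$, and charge her
$$\max_z\big(\Omega_L(z)-v_i(z)\big)-\big(\Omega_L(z^L)-v_i(z^L)\big).$$

**Theorem 4.** *For every fixed $n$, Algorithm LC gives a universally truthful PTAS for auctions with budget constraints.*

*Proof.* Fix the coins. The step that applies to a bidder, and her level, depend only on the other reports. In step 3 she faces VCG prices for $\Omega_L$. So LC is universally truthful.

*Feasibility.* Number the bidders so that $V_1\ge V_2\ge\cdots$, and assume that $V_1>0$. All bidders other than 1 use the same level $L\le V_1$. There is no conflict if bidder 1 is dropped or also uses $L$.

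In every other case $V_2<L/(2\rho)$. Then $z^L$ serves no bidder $l\ge2$, because leaving her bundle unsold would raise $\Omega_L$ by at least $L/\rho-V_l-L/(2\rho)>0$. So the allocation is feasible.

*Welfare.* The case $V_2=0$ is immediate, so assume that $V_2>0$. A bidder is dropped only if a level lies in $(B,2\rho B]$. This interval contains at most two powers of $\rho$, and $B$ is either $V_1$ or $V_2$. So with probability at least $1-4\epsilon$ nobody is dropped.

For every level $L'\le V_1$ we have
$$v(z^{L'})\ge\mathrm{OPT}-(n+1)L'/\rho\ge(1-\epsilon)\mathrm{OPT}.$$
If all bidders use $L$, this bounds the welfare. Otherwise bidder 1 uses a lower level $L'$. The other bidders then contribute at most $nV_2\le\epsilon\,\mathrm{OPT}$ to $v(z^{L'})$, so she alone obtains $(1-2\epsilon)\mathrm{OPT}$. The expected welfare is therefore $(1-O(\epsilon))\mathrm{OPT}$.

*Running time.* For bidder $i$, run PM with $i^*=i$ and $\Delta=k\eta=L/(8\rho Z)$. Her own bids are not rounded and may be arbitrarily large. By Lemma 8, applied after dividing $\Omega_L$ by $L/(2\rho Z)$, at most two allocations are listed in expectation. The same applies to the maximization in her payment.

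Since $B/\eta\le8k\rho^{D+1}Z$, the expected running time is $(k\rho^{D})^{O(n)}$ times a polynomial in the input length. □
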